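# Race and Bet: Sharp Constants for Condorcet Winner Identification in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence identification of the Condorcet winner among $N$ dueling arms. Wang and Ding (2026) showed that $O(N\Delta^{-2}[\log(1/\delta)+\log(1/\Delta)])$ expected comparisons suffice when every pair of arms has gap at least $\Delta$. We assume only that the winner's own gaps are at least $g$, and we obtain explicit constants. (1) A deterministic algorithm that is not told $g$ uses about $\frac{N}{2g^2}(\log\frac1\delta+0.604)$ comparisons. (2) Every algorithm that is correct on all Condorcet instances needs about $\frac{N}{2g^2}(\log\frac1\delta+0.5)$ in the worst case, and a correct guess of $g$ suffices to attain this value. (3) If $g$ is promised, the minimax cost is $(1+o(1))\frac{N}{8g^2}(\log\frac1\delta+1-\delta)$ for every fixed $\delta$, as $N\to\infty$ and $g\to0$. The first two statements are limits of non-asymptotic bounds whose leading terms agree uniformly in $N$.

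## 1 Introduction

In a dueling bandit, the learner repeatedly picks two arms and sees which one wins a noisy comparison. A Condorcet winner is an arm that is favored against every other arm. We consider best-arm identification (BAI), where this arm must be found with error probability at most $\delta$. The remaining arms may be tied or form cycles.

Wang and Ding (2026, Theorem 1) give a tournament, TreeAscent, with expected cost
$$
CN\Delta^{-2}\bigl(\log(1/\delta)+\log(1/\Delta)+1\bigr), \tag{1}
$$
and derive regret guarantees from it. Here $\Delta$ is the smallest gap over all pairs, so one tie between nonwinners makes the bound infinite. Maiti et al. (2024) and Saad et al. (2026) allow such ties, at the price of extra logarithmic factors in $N$. To our knowledge, exact constants were available in two settings only. One fixes the instance and lets $\delta\to0$, following Garivier and Kaufmann (2016). The other assumes a total order, a known noise level and $\delta\to0$ (Zhu et al., 2023). We ask: *how many comparisons per arm are needed when there are many arms, the gap is unknown, and the nonwinners have no structure?*

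Table 1 gives our answers. The main result, Theorem 1, strengthens (1) in three ways:

- It uses only the winner's gaps.
- It reduces the term $N\log(1/\Delta)$ to a single iterated logarithm, not multiplied by $N$.
- Its leading constant is optimal, and its second-order constant is within a factor $1.21$ of optimal.

**Table 1.** Worst-case expected cost when the winner's gaps are at least $g$, up to $o(N/g^2)$, with $L=\log(1/\delta)$. All rows take $N\to\infty$ and $g\to0$. The first two assume $\log\log(1/g)=o(N)$ and then let $\delta\to0$. The third holds for each fixed $\delta$.

| Information about $g$ | Upper bound | Lower bound |
|---|---|---|
| None | $\frac{N}{2g^2}\bigl(L+\frac{1+\sqrt2}{4}\bigr)$ | $\frac{N}{2g^2}\bigl(L+\frac12\bigr)$ |
| A correct but untrusted guess | $\frac{N}{2g^2}\bigl(L+\frac12\bigr)$ | $\frac{N}{2g^2}\bigl(L+\frac12\bigr)$ |
| A promise | $\frac{N}{8g^2}(L+1-\delta)$ | $\frac{N}{8g^2}(L+1-\delta)$ |

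The proof of Theorem 1 counts the duels without the winner and the duels with it separately. Each count is controlled by an identity that holds for every sequence of outcomes, so preferences among nonwinners never enter the analysis. Related work is in Appendix A, and all proofs follow it.

## 2 Problem Formulation

There are $N\ge2$ arms. In a duel, $i$ beats $j$ with probability $p_{i,j}=1-p_{j,i}\in(0,1)$, independently of the past. A Condorcet winner $a^\star$ has $p_{a^\star,j}>1/2$ for all $j\neq a^\star$. The minimal winner gap and the global gap are
$$
\Delta^\star=\min_{j\ne a^\star}\bigl(p_{a^\star,j}-\tfrac12\bigr),\qquad \Delta=\min_{i\ne j}\bigl|p_{i,j}-\tfrac12\bigr|\le\Delta^\star .
$$
For $g\in(0,1/2)$, let $\mathcal C_N(g)$ be the set of matrices that have a Condorcet winner with $\Delta^\star\ge g$. We write $\mathrm{kl}$ for the Bernoulli relative entropy and set
$$
L=\log(1/\delta),\qquad d(g)=\mathrm{kl}\bigl(\tfrac12+g,\tfrac12\bigr),\qquad \omega(g)=-\log(1-4g^2).
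$$
Then $2g^2\le d(g)\le4g^2$. As $g\to0$, we have $d(g)\sim2g^2$ and $\omega(g)\sim4g^2$.

**Best-arm identification.** An algorithm makes $\tau$ duels and returns an arm $\widehat a$. It is *$\delta$-correct on a class* if, on every matrix in the class, it stops almost surely and $\mathbb P(\widehat a\ne a^\star)\le\delta$. It is *universally $\delta$-correct* if this holds on every matrix with a Condorcet winner. An algorithm that receives a *guess* of the gap must remain universally $\delta$-correct. One that receives a *promise* $g$ need only be $\delta$-correct on $\mathcal C_N(g)$.

**Regret.** The weak regret $R_T^{\rm weak}$ counts the rounds up to $T$ in which neither arm is $a^\star$. The strong regret $R_T^{\rm str}$ counts those in which the pair is not $(a^\star,a^\star)$.

## 3 Gap-Oblivious Identification

A run of our procedure keeps a set of *alive* arms. A pairing rule chooses two of them, and a removal rule decides whether the loser leaves. Let $\sigma$ be the number of duels until the run stops or removes $a^\star$. Write
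$$
\sigma=W+V,
$$
where $W$ counts the duels without $a^\star$ and $V$ counts those with it.

### 3.1 Pairing by Taxed Scores

Let $n_i$ be the number of duels of arm $i$, and let $S_i$ be its wins minus its losses. At level $x>0$, give each arm an endowment $u(x)$ and charge it a tax $b(x)$ per duel. Its score and index are
$$
Z_i(x)=u(x)+S_i-b(x)n_i,\qquad x_i=\inf\{x>0:Z_i(x)>0\}.
$$
**The pairing rule selects the two alive arms with the smallest indices**, breaking ties by label. We use two versions.

- *Oblivious:* $u(x)=x/\sqrt2$ and $b(x)=1/x$, so $x_i=\bigl(\sqrt{S_i^2+2\sqrt2\,n_i}-S_i\bigr)/\sqrt2$.
- *Tuned to a guess $\widehat g\in(0,1/2)$:* $u(x)=x$ and $b(x)=\widehat g$, so $x_i=(\widehat g n_i-S_i)_+$.

Every duel lowers $\sum_iZ_i(x)$ by exactly $2b(x)$. At a level where the winner's score always stays positive, the other arms therefore exhaust their scores within a deterministic time. From then on, the winner takes part in every duel.

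**Lemma 1 (Duels without the winner).** *On $\mathcal C_N(g)$, under any removal rule, including the rule that never removes an arm,*
$$
\mathbb E[W]\le\frac{\kappa N}{4g^2}+\frac Ng .
$$
*Here $\kappa=(1+\sqrt2)/2$ for the oblivious version, and $\kappa=1$ for the tuned version with $\widehat g=g$. For any guess, $V<\infty$ implies $W<\infty$.*

### 3.2 Removal by Pooled Bets

A separate sequential test for each pair would pay for the unknown gap $N$ times. Instead, each arm learns one stake from its duels against all opponents. Define a probability measure on $[0,1)$ and the corresponding capital by
$$
\pi(d\lambda)=\Bigl(1-\frac1N\Bigr)\mathrm{Dirac}_0(d\lambda)+\frac1N\,\frac{d\lambda}{\lambda\log^2(e/\lambda)},
\qquad
M(w,l)=\int(1+\lambda)^w(1-\lambda)^l\,\pi(d\lambda).
$$
An arm with $w_i$ recorded wins and $l_i$ recorded losses has stake
$$
\lambda_i=\frac{M(w_i+1,l_i)}{M(w_i,l_i)}-1=1-\frac{M(w_i,l_i+1)}{M(w_i,l_i)}\in[0,1). \tag{2}
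$$
Whenever an arm's capital changes by some factor, its opponent's *account* changes by the same factor. The account $A_j$ measures the evidence against arm $j$.

**Algorithm 1: Race$(\delta)$**

1. Make all arms alive, with $S_i=n_i=w_i=l_i=0$ and $A_i=1$.
2. While at least two arms are alive:
   1. Choose a pair by the pairing rule, compute both stakes, and run the duel. Say $i$ beats $j$. Update $S_i,S_j,n_i,n_j$.
   2. Set $A_i\leftarrow(1-\lambda_j)A_i$ and $l_j\leftarrow l_j+1$.
   3. If $(1+\lambda_i)A_j\ge1/\delta$, remove $j$. Otherwise set $A_j\leftarrow(1+\lambda_i)A_j$ and $w_i\leftarrow w_i+1$.
3. Return the remaining arm.

A win that removes an arm is not recorded, so all accounts stay below $1/\delta$. The product of the capitals always equals the product of the accounts. This caps the winner's capital, whose logarithm grows by about $d(g)$ or more per duel.

**Lemma 2 (Duels with the winner).** *On $\mathcal C_N(g)$, under any pairing of alive arms, Algorithm 1 removes $a^\star$ with probability at most $\delta$, and*
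$$
\mathbb E[V]\le\frac{(N-1)L}{d(g)}+\frac{2N}{g}+\frac{2+\log(N(2+NL))+2\log\log(e/g)}{g^2}.
$$

### 3.3 Global Winner Identification

Adding the two lemmas gives $\mathbb E[\sigma]\le B(L)$, where
$$
B(L)=\frac{(N-1)L}{d(g)}+\frac{\kappa N}{4g^2}+\frac{3N}{g}+\frac{2+\log(N(2+NL))+2\log\log(e/g)}{g^2}. \tag{3}
$$
A run that has removed $a^\star$ may never stop, because the remaining arms may be tied. We therefore keep slower copies in reserve.

**Algorithm 2: Race-BAI$(\delta)$**

1. Set $q=\lceil\delta^{-1/2}\rceil$ and $\delta_k=\delta(1-1/q)q^{-k}$ for $k\ge0$. Copy $k$ is Race$(\delta_k)$, with its own samples.
2. In round $t$, perform one duel of copy $k$, where $q^k$ is the largest power of $q$ dividing $t$.
3. Return the answer of the first copy that stops.

**Theorem 1 (Identification with explicit constants).** *There is a universal constant $C$ with the following property. For $N\ge2$ and $\delta\in(0,1/2]$, oblivious Race-BAI is universally $\delta$-correct. For every $g$ and every matrix in $\mathcal C_N(g)$, it satisfies*
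$$
\mathbb E[\tau]\le(1+C\sqrt\delta)\,B(L),\qquad\text{with }\kappa=\frac{1+\sqrt2}{2}.
$$
*The tuned version is universally $\delta$-correct for every guess. When $\widehat g=g$, it satisfies the same bound with $\kappa=1$.*

**Remark.** Taking $g=\Delta^\star$ gives, for all parameter values in the theorem,
$$
\mathbb E[\tau]=O\!\left(\frac{N\log(1/\delta)+\log\log(e/\Delta^\star)}{(\Delta^\star)^2}\right).
$$
This implies (1), where for $\delta>1/2$ we run the algorithm at level $1/2$. The iterated logarithm is already necessary for $N=2$ (Farrell, 1964).

## 4 Objective-Specific Guarantees

### 4.1 BAI: Matching Lower Bounds

Ruling out the nonwinners and locating the winner have separate costs. They are measured by
$$
\Gamma=(N-1-\delta)L-\log(eN)\qquad\text{and}\qquad\Gamma'=(1-\delta)N-4\log N-5 .
$$

**Theorem 2 (Lower bounds).** *Let $\delta\in(0,1)$ and $g\in(0,1/2)$. Algorithms may be randomized.*

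*(a) A universally $\delta$-correct algorithm has $\mathbb E[\tau]\ge\Gamma/d(g)$ on every Condorcet instance whose pairwise gaps all equal $g$.*

*(b) For $N\ge3$, such an algorithm has $\mathbb E[\tau]\ge\Gamma/d(g)+\Gamma'/\omega(g)$ on some matrix in $\mathcal C_N(g)$.*

*(c) For $N\ge3$, an algorithm that is $\delta$-correct on $\mathcal C_N(g)$ has $\mathbb E[\tau]\ge(\Gamma+\Gamma')/(2\omega(g))$ on some matrix in that class.*

**Remark.** Let $\delta\to0$, with $N$ and $g$ varying freely subject to $\log\log(e/g)=o(NL)$. The bounds in Theorem 1 and part (a) are then both
$$
(1+o(1))\,\frac{(N-1)\log(1/\delta)}{d(g)} .
$$
The proof of (a) uses only matrices with $\Delta>0$. Hence the leading constant is optimal even under the assumption of Wang and Ding. Comparing (3) with part (b) gives the first two rows of Table 1. Part (a) is a standard change of measure, and the new ingredient is the additive search cost $\Gamma'$.

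### 4.2 Weak and Strong Regret

As in Wang and Ding, identification can be followed by an exploitation phase. For weak regret, we report the answer of oblivious Race-BAI, then run the oblivious pairing rule forever from fresh counts, without removals. For strong regret with known horizon $T\ge2$, we take $\delta=1/T$ and self-play the answer.

**Corollary 1.** *On $\mathcal C_N(g)$, the first policy keeps the identification guarantee of Theorem 1 and has*
$$
\mathbb E[R_\infty^{\rm weak}]=O\!\left(g^{-2}\bigl[N+\sqrt\delta\,\log\log(e/g)\bigr]\right).
$$
*The second has $\mathbb E[R_T^{\rm str}]\le(1+C/\sqrt T)\,B(\log T)+1$.*

**Remark.** The joint policy of Wang and Ding has a weak-regret bound that grows with $\log(1/\delta)$, whereas this one stays bounded as $\delta\to0$. The coefficient $(N-1)/d(g)$ of $\log T$ equals the one in their asymptotic strong-regret lower bound.

## 5 Known-Gap Extension

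Under a promise, duels between tied nonwinners also rule arms out, so the search contributes evidence. Let $\mathsf T(N,g,\delta)$ be the infimum, over algorithms that are $\delta$-correct on $\mathcal C_N(g)$, of the worst-case expected cost on that class.

**Theorem 3 (Exact minimax cost).** *For every fixed $\delta\in(0,1)$, as $N\to\infty$ and $g\to0$ at any relative rate,*
$$
\mathsf T(N,g,\delta)=(1+o(1))\,\frac{N}{8g^2}\Bigl(\log\frac1\delta+1-\delta\Bigr).
$$

The algorithm, given in Appendix E, alternates short searches with sweeps in which one candidate plays the remaining arms. The formula has a simple reading. One unit of log-evidence against all arms costs $N/(4g^2)$ duels during the search, and half as much once the winner is found. The winner is found after an $\mathrm{Exp}(1)$ amount of evidence, and the minimum of this amount and $L$ has mean $1-\delta$.

## 6 Limitations and Future Work

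We do not determine the gap-oblivious second-order constant. In the normalization of (3), we show only that it lies in $[1,(1+\sqrt2)/2]$. The factor $1+C\sqrt\delta$ also means that the first two rows of Table 1 require $\delta\to0$. This factor is absent from the bound on $\mathbb E[\sigma]$ for a single run.

Our guarantees are worst-case for a given minimal winner gap. If the winner's gaps are very unequal, or if nonwinners beat one another by large margins, the instance-dependent bounds in Appendix A can be smaller. Theorem 3 does not cover a fixed $g$, where the discreteness of the scores matters.

## Appendix A. Related Work

### A.1 Pure exploration for dueling bandits

Let $H=\sum_{j\ne a^\star}(p_{a^\star,j}-1/2)^{-2}$. Maiti et al. (2024) use $O(H\log(N\log H/\delta)\log N)$ duels with high probability. Saad et al. (2026) exploit the whole matrix and give upper and lower bounds that match up to logarithmic factors. Karnin (2016) attains the right order for the coefficient of $\log(1/\delta)$, with an additive term at least quadratic in $N$. Haddenhorst et al. (2021) prove change-of-measure lower bounds of the kind in Theorem 2(a). Compared with these works, our description of an instance is coarser, and our worst-case bound is sharp down to its constant.

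### A.2 Noisy maxima and ordinary bandits

With a total order and known constant noise, Feige et al. (1994) find the maximum in $\Theta(NL)$ comparisons. Zhu et al. (2023) sharpen this to $(1+o(1))NL/\mathrm{kl}(\frac12-g,\frac12+g)$ when $\delta\to0$. This is the closest predecessor of Theorem 3. They obtain a pivot from a small random sample, which fails when nonwinners are tied.

For ordinary bandits with equal gaps, Chen and Li (2015) showed that the iterated logarithm need be paid only once. Aronow et al. (2026) and Yao et al. (2026) characterize the instance-wise Gaussian complexity up to constant factors.

### A.3 Origins of the techniques

Our pairing rule adds a tax to the Winner Stays scores of Chen and Frazier (2017). Weak regret of the order in Lemma 1, without its constant, follows from Saad et al. (2024). Linear elimination boundaries go back to Paulson (1964), and the search phase resembles quickest search (Lai et al., 2011).

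The capital $M$ is a mixture martingale of the kind studied by Robbins (1970). See Waudby-Smith and Ramdas (2024) for the betting view. Running copies at decreasing speeds is a device from Chen and Li (2015). The abort rule in Appendix E resembles the incumbent's budget in Assadi and Wang (2020).

## Appendix B. Gap-Oblivious Identification

Throughout the remaining appendices, $\theta=2g$. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$.

### B.1 A line-crossing bound

**Lemma 3.** *Consider a matrix in $\mathcal C_N(g)$ and any adaptive choice of pairs. Let $S$ and $n$ be the net wins and the number of duels of $a^\star$, counted from a stopping time. For $u>0$ and $b<\theta$, the conditional probability that $u+S-bn\le0$ ever occurs is at most $e^{-2u(\theta-b)}$.*

*Proof.* Each outcome $Y\in\{-1,1\}$ of the winner has conditional mean at least $\theta$. Put $s=2(\theta-b)$. By Hoeffding's lemma, the conditional expectation of $e^{-s(Y-b)}$ is at most $e^{-s(\theta-b)+s^2/2}=1$. Apply Ville's inequality to $e^{-s(S-bn)}$. ∎

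### B.2 Proof of Lemma 1

In both versions, $Z_i(x)$ is continuous and strictly increasing in $x$. Hence, for $x>0$, we have $Z_i(x)>0$ if and only if $x_i<x$.

Let $X$ be the supremum of the winner's index over times before $\sigma$. Suppose $X<\infty$, and fix $x>X$. Call an alive arm *high* if $Z_i(x)>0$. High arms have smaller indices than the other alive arms, and $a^\star$ is high at all times before $\sigma$.

Suppose that at some time $a^\star$ is the only high arm. We claim that at most two arms are high at every later time before $\sigma$. Indeed, when at most two arms are high, all of them are selected, and only the two selected arms change their scores. The claim follows by induction. In particular, $a^\star$ takes part in every later duel.

Let $t$ be the number of duels before this time, or $t=\sigma$ if there is no such time. Then $W\le t$. Each of these duels is between two high arms, so every arm, alive or removed, keeps $Z_i(x)>-1-b(x)$ throughout them. Since $\sum_iS_i=0$, after any number $s\le t$ of duels,
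$$
Nu(x)-2b(x)s=\sum_iZ_i(x)>-N(1+b(x)).
$$
Consequently,
$$
W\le\frac{N\,(u(x)+1+b(x))}{2b(x)}\qquad\text{for every }x>X. \tag{4}
$$
If $V<\infty$, the winner's index takes finitely many values. Then $X<\infty$, and so $W<\infty$.

*Oblivious version.* Letting $x\downarrow X$ in (4) gives $W\le\frac N2(X^2/\sqrt2+X+1)$. By Lemma 3,
$$
\mathbb P(X>x)\le e^{-\sqrt2(\theta x-1)}\qquad\text{for }x>1/\theta .
$$
Thus $\theta X$ is stochastically dominated by $1+\zeta/\sqrt2$ with $\zeta\sim\mathrm{Exp}(1)$. This variable has mean $1+1/\sqrt2$ and second moment $2+\sqrt2$. Therefore
$$
\mathbb E[W]\le\frac{(1+\sqrt2)N}{2\theta^2}+\frac{(1+1/\sqrt2)N}{2\theta}+\frac N2\le\frac{(1+\sqrt2)N}{8g^2}+\frac Ng .
$$

*Tuned version with $\widehat g=g$.* Here (4) gives $W\le N(X+1+g)/(2g)$. Lemma 3 gives $\mathbb P(X>x)\le e^{-2gx}$, so $\mathbb E[X]\le1/(2g)$. Hence $\mathbb E[W]\le N/(4g^2)+N/g$. ∎

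### B.3 Proof of Lemma 2

*Correctness.* Define $\widetilde A$ like the winner's account, except that it also receives the factor from a duel that removes the winner. In a duel against $j$, it is multiplied by a nonnegative factor with conditional mean
$$
1+\lambda_j(1-2p_{a^\star,j})\le1 .
$$
So $\widetilde A$ is a nonnegative supermartingale. The winner is removed only if $\widetilde A$ reaches $1/\delta$, which has probability at most $\delta$.

*Upper bound on the winner's capital.* By (2), each update multiplies one capital and one account by the same factor. Thus at all times
$$
\prod_iM(w_i,l_i)=\prod_iA_i .
$$
Every account is below $1/\delta$, and $A_{a^\star}\le\widetilde A$. The atom of $\pi$ gives $M\ge1-1/N$, and $(1-1/N)^{N-1}\ge1/e$. The winner's capital $M_\star$ therefore satisfies
$$
\log M_\star\le(N-1)L+1+\log\widetilde A .
$$
Fix $t$, and evaluate all quantities at time $t\wedge\sigma$. Jensen's inequality gives $\mathbb E[\log\widetilde A]\le0$, so
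$$
\mathbb E[\log M_\star]\le(N-1)L+1. \tag{5}
$$

*Lower bound on the winner's capital.* Put $\xi=1/(2+NL)$ and $I=[(1-\xi)\theta,\theta]$. Since $(1-\xi)\theta\ge g$ and $\int_Id\lambda/\lambda\ge\xi$,
$$
\pi(I)\ge\frac{\xi}{N\log^2(e/g)} .
$$
Let $w$ and $l$ be the winner's true numbers of wins and losses, and let $V_t=w+l$. All its losses are recorded. At most $N-1$ of its wins are unrecorded, because each such win removes an arm. Let $\pi_I$ be $\pi$ conditioned on $I$. Jensen's inequality and the bound $\log(1+\lambda)\le\theta$ on $I$ give
$$
\log M_\star\ge\log\pi(I)-(N-1)\theta+\int\bigl[w\log(1+\lambda)+l\log(1-\lambda)\bigr]\pi_I(d\lambda).
$$
Each duel of the winner increases the bracket, in conditional expectation, by at least
$$
f(\lambda)=\tfrac{1+\theta}2\log(1+\lambda)+\tfrac{1-\theta}2\log(1-\lambda).
$$
This function is concave, with $f(0)=0$ and $f(\theta)=d(g)$. Hence $f\ge(1-\xi)d(g)$ on $I$. Taking expectations and using (5),
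$$
(1-\xi)\,d(g)\,\mathbb E[V_t]\le(N-1)(L+\theta)+1+\log(N/\xi)+2\log\log(e/g).
$$
Since $1/(1-\xi)=1+1/(1+NL)\le2$, it follows that
$$
d(g)\,\mathbb E[V_t]\le(N-1)L+4Ng+3+2\log(N(2+NL))+4\log\log(e/g).
$$
Divide by $d(g)$, using $d(g)\ge2g^2$ for all terms but the first, and let $t\to\infty$. ∎

### B.4 Proof of Theorem 1

Give the copies independent outcome tables, so that each full run is defined even if Algorithm 2 interrupts it. Let $\sigma_k$ be the value of $\sigma$ for copy $k$, and let $G_k$ be the event that this copy never removes $a^\star$.

Lemma 2 with $g=\Delta^\star$ and the last claim of Lemma 1 show that every $\sigma_k$ is almost surely finite, for either version and any guess. On $G_k$, copy $k$ returns $a^\star$ after $\sigma_k$ duels. Since $\mathbb P(G_k^c)\le\delta_k\to0$, some $G_k$ occurs almost surely, so the algorithm stops. Its error probability is at most $\sum_k\delta_k=\delta$.

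The $m$th positive integer not divisible by $q$ is at most $mq/(q-1)$. Hence copy $k$ performs its $m$th duel by round $q^kmq/(q-1)$. Put $L_k=\log(1/\delta_k)$, and split according to the first $k$ for which $G_k$ occurs. By independence,
$$
\mathbb E[\tau]\le\frac q{q-1}\sum_{k\ge0}q^k\Bigl(\prod_{j<k}\delta_j\Bigr)B(L_k). \tag{6}
$$
The function $B$ is increasing and concave with $B(0)\ge0$, so $B(cL)\le cB(L)$ for $c\ge1$. We also have $2\le q\le2/\sqrt\delta$, $\;q/(q-1)\le1+2\sqrt\delta$, and $L\ge\log2$.

For $k=0$, these facts give $L_0\le(1+3\sqrt\delta)L$. For $k\ge1$, they give $L_k\le4kL$ and
$$
q^k\prod_{j<k}\delta_j\le(q\delta)^kq^{-k(k-1)/2}\le\sqrt\delta\;2^{k-k(k-1)/2}.
$$
Thus the term $k=0$ in (6) is at most $(1+O(\sqrt\delta))B(L)$, and the others sum to $O(\sqrt\delta)B(L)$, with universal constants. ∎

## Appendix C. Lower Bounds

We may assume that $\mathbb E[\tau]<\infty$ on the instances whose cost we bound. We may also assume that the algorithm makes no self-comparisons, since it can simulate them.

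### C.1 The cost of ruling out nonwinners

We use Lemma 1 of Kaufmann et al. (2016), with unordered pairs as arms. Let $n_{ij}$ be the number of duels of the pair $\{i,j\}$. If an algorithm stops almost surely under matrices $P$ and $Q$, and the event $\mathcal E$ is determined when it stops, then
$$
D(P,Q):=\sum_{i<j}\mathbb E_P[n_{ij}]\,\mathrm{kl}(p_{i,j},q_{i,j})\ge\mathrm{kl}\bigl(\mathbb P_P(\mathcal E),\mathbb P_Q(\mathcal E)\bigr).
$$

**Lemma 4.** *Let $P$ have winner $c$, and for each $i\ne c$ let $Q^i$ have winner $i$. If the algorithm is $\delta$-correct on these matrices, then $\sum_{i\ne c}D(P,Q^i)\ge\Gamma$.*

*Proof.* Take $\mathcal E=\{\widehat a=i\}$ and $s_i=\mathbb P_P(\widehat a=i)$. We have $\mathbb P_{Q^i}(\widehat a\ne i)\le\delta$, and the binary entropy of $s$ is at most $s\log(e/s)$. Hence
$$
D(P,Q^i)\ge(1-s_i)L-s_i\log(e/s_i).
$$
Moreover $\sum_{i\ne c}s_i\le\delta<1$, so concavity gives $\sum_{i\ne c}s_i\log(e/s_i)\le\log(eN)$. Sum over $i$. ∎

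### C.2 The cost of locating the winner

Let $P_c$ be the matrix in which $c$ beats every other arm with gap $g$ and all other pairs are tied. Let $\overline W$ and $\overline V$ be the expected numbers of duels without and with $c$ under $P_c$, averaged over $c\in[N]$.

**Lemma 5.** *If $N\ge3$ and the algorithm is $\delta$-correct on $P_1,\dots,P_N$, then $\overline W\ge\Gamma'/\omega(g)$.*

*Proof.* Let $\mathbb P_0$ be the law of the run when all pairs are tied. The algorithm need not stop under this law. After $t$ duels, the likelihood ratio of $P_c$ with respect to $\mathbb P_0$ is
$$
\Lambda_c(t)=(1+\theta)^{\text{wins of }c}\,(1-\theta)^{\text{losses of }c}.
$$
Each duel has one winner and one loser. Therefore, on every path and for all finite $t\le\tau$,
$$
\prod_c\Lambda_c(t)=(1-\theta^2)^t .
$$
Let $G$ be the event that no $\Lambda_c$ ever exceeds $N^2$. Ville's inequality and a union bound give $\mathbb P_0(G)\ge1-1/N$. Put
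$$
r=(1-\theta^2)^{1/(N-2)},\qquad\beta=\frac{N-2}{N}\,N^{-4/(N-2)} .
$$
On $G$, the inequality of arithmetic and geometric means gives, for every pair of arms $I$,
$$
\frac1N\sum_{c\notin I}\Lambda_c(t)\ge\beta r^t. \tag{7}
$$
The same bound then holds when $I$ is a single arm.

Apply (7) first to $I=\{\widehat a\}$ at time $\tau$. With the convention $r^\infty=0$,
$$
\delta\ge\frac1N\sum_c\mathbb P_{P_c}(\widehat a\ne c)=\mathbb E_0\Bigl[\mathbf 1_{\tau<\infty}\,\frac1N\sum_{c\ne\widehat a}\Lambda_c(\tau)\Bigr]\ge\beta\,\mathbb E_0[\mathbf 1_G\,r^\tau].
$$
Next apply it to the pair $I_{t+1}$ chosen for duel $t+1$:
$$
\overline W=\sum_{t\ge0}\mathbb E_0\Bigl[\mathbf 1_{\tau>t}\,\frac1N\sum_{c\notin I_{t+1}}\Lambda_c(t)\Bigr]
\ge\frac{\beta\,\mathbb E_0[\mathbf 1_G(1-r^\tau)]}{1-r}
\ge\frac{\beta(1-1/N)-\delta}{1-r}.
$$
Finally, $1-r\le\omega(g)/(N-2)$ and
$$
(N-2)\,\beta\,(1-1/N)\ge(N-2)\Bigl(1-\frac3N-\frac{4\log N}{N-2}\Bigr)\ge N-5-4\log N .
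$$
This proves the lemma when $\Gamma'>0$. Otherwise it is trivial. ∎

### C.3 Proof of Theorem 2

*(a) and (b).* Let $P$ be a Condorcet instance whose pairwise gaps lie in $\{0,g\}$. For each nonwinner $i$, form $Q^i$ by setting $q_{i,j}=1/2+\epsilon$ for every $j\ne i$ with $p_{i,j}\le1/2$. Then $i$ is the winner of $Q^i$.

As $\epsilon\downarrow0$, a tied pair contributes nothing to $D(P,Q^i)$, and a pair that $i$ loses contributes $d(g)$ per duel. Each untied pair has exactly one loser. By Lemma 4, the expected number of duels on untied pairs is at least $\Gamma/d(g)$.

This proves (a). Applied to each $P_c$, it gives $\overline V\ge\Gamma/d(g)$. Adding Lemma 5 proves (b).

*(c).* For $P=P_c$, form $Q^i$ by letting $i$ beat every other arm with gap $g$. Then $Q^i\in\mathcal C_N(g)$. A duel without $c$ contributes $\mathrm{kl}(\frac12,\frac12+g)=\omega(g)/2$ for each of two values of $i$. A duel with $c$ contributes, for one value of $i$,
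$$
\theta\log\frac{1+\theta}{1-\theta}=2\sum_{k\ge1}\frac{\theta^{2k}}{2k-1}\le2\sum_{k\ge1}\frac{\theta^{2k}}{k}=2\omega(g).
$$
Lemma 4 therefore gives $\overline W+2\overline V\ge\Gamma/\omega(g)$. Add Lemma 5 and divide by two. ∎

## Appendix D. Weak and Strong Regret

*Proof of Corollary 1.* Lemma 1 bounds the weak regret of copy $0$ up to its time $\sigma_0$ by $O(N/g^2)$. It gives the same bound for the phase after the answer.

On $G_0$, all other duels belong to copies $k\ge1$, and they number at most $\tau/q$. On $G_0^c$, they number at most $\tau$, and $\mathbb E[\tau\mathbf 1_{G_0^c}]$ is bounded by the terms $k\ge1$ of (6). These duels therefore contribute $O(\sqrt\delta)B(L)$ in expectation. Since $\sqrt\delta L$ is bounded, the first claim follows.

For the second claim, take expectations in $R_T^{\rm str}\le\tau+T\,\mathbf 1\{\widehat a\ne a^\star\}$, where $\tau$ and $\widehat a$ refer to the untruncated run. ∎

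## Appendix E. Known-Gap Extension

The lower bound in Theorem 3 follows from Theorem 2(c). For the upper bound, fix $\eta\in(0,1/4]$ and put
$$
L'=\log\frac1{(1-\eta)\delta},\qquad K=\lceil L'/\eta\rceil,\qquad h=L'/K\le\eta,\qquad y_k=L'-kh .
$$
The algorithm keeps a set $U$ of undecided arms and a set $F$ of finalists. Every call below uses fresh samples and fresh counts.

### E.1 Subroutines and algorithm

**Heat$(U,y)$.** Give arm $i\in U$ the score $y/\theta+S_i-gn_i$. While at least two arms have positive scores, compare two of them. Return an arm with the highest score.

Scores stay above $-1-g$, and their sum drops by $\theta$ per duel. So the call makes at most $|U|(y+2\theta)/\theta^2$ duels. If $a^\star\in U$, Lemma 3 shows that its score stays positive with probability at least $1-e^{-y}$, in which case it is returned.

**Sweep$(c,y)$.** Put $m=\lceil y/(2\theta)\rceil$ and $u=\log(1/\eta)/(2\eta\theta)$. Arm $c\in F$ plays the arms of $U$, one opponent at a time. An opponent is deleted from $U$ when its losses to $c$ exceed its wins by $m$. Let $S$ be the net wins of $c$ after $t$ duels of the sweep. If $u+S\le(1-\eta)\theta t$, abort and move the current opponent from $U$ to $F$.

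A deletion follows a win of $c$ and an abort follows a loss, so the two never coincide. The sweep has three properties.

- **(S1)** If it deletes $j$ arms, it makes at most $1+\frac{u+m(j+1)}{(1-\eta)\theta}$ duels. Indeed, $S\le m(j+1)$ throughout, and the abort condition fails before the last duel.
- **(S2)** If $c=a^\star$, it aborts with probability at most $\eta$, by Lemma 3 with $b=(1-\eta)\theta$.
- **(S3)** If $a^\star$ becomes the opponent, it is deleted with conditional probability at most $e^{-2m\theta}\le e^{-y}$, by Lemma 3 with $b=0$. Otherwise it moves to $F$.

**Algorithm 3: Heat-and-Sweep**

1. Set $U=[N]$ and $F=\emptyset$.
2. For phases $k=1,\dots,K$, as long as $U\neq\emptyset$:
   1. Move the arm returned by Heat$(U,h)$ from $U$ to $F$.
   2. If $k<K$, set $c=$ Heat$(F,\log(1/\eta))$ and run Sweep$(c,y_k)$.
3. Return Heat$(F,\log(1/(\eta\delta)))$.

### E.2 Correctness

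We show by backward induction that if $a^\star\in U$ after $k$ phases, its conditional probability of never entering $F$ is at most $e^{-y_k}$. For $k=K$ this is trivial, since $y_K=0$.

For $k<K$, the winner stays in $U$ through the next heat with probability at most $e^{-h}$. Then either it becomes an opponent in that phase and (S3) applies, or the induction hypothesis applies. Both cases give the bound $e^{-y_{k+1}}$, and $e^{-h}e^{-y_{k+1}}=e^{-y_k}$.

Taking $k=0$ and accounting for the final heat, the error probability is at most $e^{-L'}+\eta\delta=\delta$.

### E.3 The number of phases

Let $J$ be the number of phases executed. Once $a^\star\in F$, each later phase is the last with conditional probability at least $1-2\eta\ge1/2$, by the guarantee for Heat and (S2). So at most two later phases occur in expectation. If $a^\star$ is deleted in phase $k$, at most $y_k/h$ later phases occur.

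Let $v_k$ be the supremum of the conditional expectation of $h(J-k)$ over histories in which $a^\star\in U$ after $k$ phases. Put $\gamma=h/(1-e^{-h})\in[1,1+h]$. We claim that
$$
v_k\le2h+\gamma(1-e^{-y_k}). \tag{8}
$$
This holds for $k=K$. For $k<K$, phase $k+1$ contributes $h$. The expected contribution of the later phases is at most:

- $2h$, if the heat selects $a^\star$;
- $2h+y_{k+1}e^{-y_{k+1}}$, if $a^\star$ becomes an opponent in the sweep;
- $v_{k+1}$, otherwise.

The last two cases have total probability at most $e^{-h}$. Using $ye^{-y}\le1-e^{-y}$ and the induction hypothesis,
$$
v_k\le3h+e^{-h}\gamma(1-e^{-y_{k+1}})=2h+\gamma(1-e^{-y_k}).
$$
This proves (8). In particular,
$$
h\,\mathbb E[J]\le2\eta+(1+\eta)\bigl(1-(1-\eta)\delta\bigr). \tag{9}
$$

### E.4 Cost

Consider an arm that belongs to $U$ at the start of exactly $k\le J$ phases. Charge it $k(h+2\theta)/\theta^2$ for the heats on $U$. If it is deleted, this happens in phase $k$, and by (S1) we charge it a further $(y_k/(2\theta)+1)/((1-\eta)\theta)$. Since $kh+y_k/2=(L'+kh)/2$, its total charge is at most
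$$
\frac{L'+hJ}{2(1-\eta)\theta^2}+\frac{2K+2}{\theta}.
$$
The uncharged duels are those of the heats on $F$, where $|F|\le2K$, and at most $1+(u+m)/((1-\eta)\theta)$ duels per sweep. They number at most $C_{\eta,\delta}/\theta^2$, for a constant depending only on $\eta$ and $\delta$. Enlarging this constant, we obtain, uniformly on $\mathcal C_N(g)$,
$$
\frac{8g^2}{N}\,\mathbb E[\tau]\le\frac{L'+h\,\mathbb E[J]}{1-\eta}+C_{\eta,\delta}\Bigl(g+\frac1N\Bigr).
$$
Insert (9), let $N\to\infty$ and $g\to0$, and then let $\eta\to0$. The right side tends to $L+1-\delta$, which proves Theorem 3. ∎
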